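# Dynamic Assortments with Purchase-Driven Nest States: Exact Decomposition and a Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study long-run average revenue maximization when each nest of products has a finite state, such as its recent ratings, that changes only when a customer buys from that nest. The dynamic program has exponentially many states. If the states of each nest communicate, we show that it decomposes exactly under the two-level nested logit model: an optimal policy selects the offer in each nest from the state of that nest alone. When all assortments are allowed and the transitions do not depend on the offer, a greedy index algorithm finds such a policy in nearly linear time, given the stationary distributions of the nests. Among choice models with positive purchase probabilities, we characterize those for which the decomposition always holds. Among smooth additive random utility models with strict substitution and exchangeable shocks across nests, only the logit qualifies.

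*Keywords:* revenue management, dynamic assortment optimization, nested logit model, Markov chain choice model, index policy, decomposition

## 1. Introduction

A firm that chooses an assortment today often changes the demand that it will face tomorrow. A sale produces a review, and the latest reviews of a brand determine its appeal to the next customer. A one-of-a-kind item that is sold is replaced by a different one. In such settings, each group of products carries a state that moves when one of its products is sold. Because customers substitute among the groups, the speed at which one state moves depends on all of the others. The firm's dynamic program therefore grows exponentially with the number of groups.

The static assortment problem is well understood under the multinomial logit [1], nested logit [2, 3] and Markov chain [4, 5] models. For the two-level nested logit model, Li and Rusmevichientong [6] showed that each nest can be summarized in advance by "lumps" and indices that do not depend on the other nests, and that removing lumps greedily is optimal. Their multi-period application has a one-dimensional state. For high-dimensional states, the literature uses index rules and separable value functions as approximations [7–10], or bounds the loss of a heuristic when preferences are fixed [11]. The index theorem of Gittins [12] is exact, but there the decision maker selects the project that moves, whereas here the customer does. Reviews have been studied in single-product pricing [13, 14], and assortment problems with other preference dynamics appear in [15, 16].

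In this paper, we show that the separation among nests survives in the dynamic problem, and we determine which choice models have this property. We assume that the state of a nest moves only upon its own sales, and that the states of each nest satisfy a connectivity condition. The objective is the long-run average revenue.

For a class of choice models that we call *flow models*, the Bellman equation has a solution that is additive across nests (Theorem 2.3). The class includes the two-level nested logit model and Markov chain models. An optimal policy therefore ignores the other nests' states when it selects the offer in a nest. If the offers are listed explicitly with rational data, this policy is computable in polynomial time. Over a finite horizon, its loss is bounded independently of the horizon. To our knowledge, no exact decomposition of this kind was known.

Under the nested logit model, suppose that all assortments are allowed and that the transitions do not depend on the offer. Then an index policy is optimal (Theorem 3.2). Given the stationary distribution of each nest, a greedy algorithm computes it in $O(N\log N)$ operations, where $N$ is the number of product-state pairs. The problem in [6] is the case of one state per nest. When the nests belong to competing firms, have communicating states and earn nonnegative revenues, we also obtain an exact equilibrium in which each firm watches only its own state (Proposition 3.3).

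We then prove a converse. Among choice models with positive purchase probabilities, flow models are the only ones for which the decomposition always holds (Theorem 4.1). Among smooth additive random utility models with strict substitution and exchangeable shocks, this leaves only logit choice across nests (Theorem 4.3). Static tractability is not enough: the decomposition can fail under the three-level nested logit model.

Our linear program joins the occupation-measure formulation of [17] with the flow formulation of [5]. Two earlier observations inform the approach. Under logit choice, the expected sales of a product between consecutive no-purchases do not depend on the other products offered [18]. Also, walks with local memory obey the same flow equations as Markov chains [19]. Our model does not cover non-replenished inventories, holding costs, or states that move with the passage of time.

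**Problem Description.** There are $m$ nests. Nest $i$ has a finite set of states $\mathcal X_i$, and in state $x$ the firm selects an *offer* from a finite nonempty set $\mathcal A_i(x)$. An offer may specify an assortment, prices, or both. We take the sets $\mathcal A_i(x)$ to be disjoint, denote their union by $\mathcal A_i$, and write $x(a)$ for the state in which offer $a$ is available. Each offer $a\in\mathcal A_i$ has three attributes:

- an *appearance* in a set $\mathcal C_i$, which is all that customers respond to when choosing among nests;
- the expected revenue $r(a)\in\mathbb R$ of a sale;
- the distribution $P(\cdot\mid a)$ of the state of the nest after a sale.

A *choice model* assigns to each $\boldsymbol c\in\mathcal C_1\times\cdots\times\mathcal C_m$ probabilities $Q_1(\boldsymbol c),\ldots,Q_m(\boldsymbol c)$ whose sum is at most one. In each period, one customer buys from nest $i$ with probability $Q_i$, and buys nothing with the remaining probability $Q_0$. Only the chosen nest changes state. We apply functions of appearances directly to offers, as in $Q_i(\boldsymbol a)$. In every model that we consider, an appearance is either *open*, so that $Q_i>0$ whatever the other nests show, or *closed*, so that $Q_i=0$.

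In the two-level nested logit model, each nest has $n$ products. In state $x$, product $j$ of nest $i$ has preference weight $v_{ji}(x)>0$ and revenue $r_{ji}(x)$. An assortment $S$ has appearance and revenue

$$w_{ix}(S)=\Big(\sum_{j\in S}v_{ji}(x)\Big)^{\tau_i}\qquad\text{and}\qquad \mathsf{Rev}_{ix}(S)=\frac{\sum_{j\in S}r_{ji}(x)v_{ji}(x)}{\sum_{j\in S}v_{ji}(x)},$$

where $\tau_i\in(0,1]$. Both are zero if $S$ is empty. Given appearances $w_1,\ldots,w_m$, we have $Q_i=w_i/(v_0+\sum_k w_k)$, where $v_0>0$.

A policy may be randomized and may depend on the entire history. Let $J_T$ denote its expected revenue over $T$ periods. A policy is *optimal* if it maximizes $\limsup_{T\to\infty}J_T/T$ from every initial state. A *rule* for nest $i$ assigns one offer to each state in $\mathcal X_i$. A policy is *local* if it follows a fixed rule in every nest.

Draw an arc from $x$ to $x'$ if some open offer $a\in\mathcal A_i(x)$ has $P(x'\mid a)>0$. Call a nonempty set $C\subseteq\mathcal X_i$ *sustainable* if every state in $C$ has an offer that is closed or satisfies $P(C\mid a)=1$. An instance is *connected* if, in each nest, every sustainable set can be reached along arcs from every state. This holds when the states of each nest *communicate*, meaning that each can be reached from every other. It also holds for a nest with one offer per state and a single recurrent class.

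## 2. Characterization of the Optimal Policies

An example shows why the optimality of local policies is unexpected. Let $v_0=\tau_1=\tau_2=1$. Nest 1 has one product with revenue 12, whose weight alternates between $1$ and $1/3$ after each sale. Nest 2 has one product with revenue 5 and weight 1. Solving the static problem in every period closes nest 2 whenever nest 1 is attractive, and earns $13/3$ per period. Offering both products at all times earns $22/5$, which is optimal. A customer diverted from nest 1 only postpones its sale, because the favorable state remains for the next customer.

For a function $h_i$ on $\mathcal X_i$ and an offer $a\in\mathcal A_i$, let

$$\Delta h_i(a)=\sum_{x'}P(x'\mid a)h_i(x')-h_i(x(a)),\qquad \mathrm{sp}(h_i)=\max h_i-\min h_i .$$

We use the following standard verification argument.

**Lemma 2.1 (Verification).** *Suppose that a number $z$ and functions $h_1,\ldots,h_m$ satisfy*

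$$\sum_{i=1}^m Q_i(\boldsymbol a)\,[\,r(a_i)+\Delta h_i(a_i)\,]\le z\qquad\text{for all }\boldsymbol a,\tag{1}$$

*and that a policy uses only offers $\boldsymbol a$ for which equality holds. Then this policy is optimal and earns $z$ per period in the long run. For every $T$ and every initial state, no policy earns more than it does by over $\sum_i\mathrm{sp}(h_i)$.*

*Proof.* Let $h(\boldsymbol x)=\sum_i h_i(x_i)$, and let $\boldsymbol X_t$ be the state after $t$ periods. The left side of (1) is the expected revenue in a period plus the expected change in $h$. Thus every policy satisfies

$$J_T\le Tz+h(\boldsymbol X_0)-\mathbb E\,h(\boldsymbol X_T),$$

with equality for the given policy. All claims follow. □

We next identify the choice models for which such additive functions exist.

**Definition.** A choice model is a *flow model* if there are functions $q_i:\mathcal C_i\to\mathbb R_+$ and $u_i:\mathcal C_i\to\mathbb R^m$, and a vector $b\in\mathbb R^m$, with the following property. For every $\boldsymbol c$, the system

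$$\sum_{i=1}^m\theta_i\,u_i(c_i)=b\tag{2}$$

has a unique solution $\theta(\boldsymbol c)$, this solution is strictly positive, and $Q_i(\boldsymbol c)=\theta_i(\boldsymbol c)\,q_i(c_i)$.

**Interpretation of $\theta_i$.** We call $\theta_i$ the *exposure* of nest $i$, so that $q_i$ is its sales per unit of exposure. Let $e_i$ denote the $i$th unit vector.

The nested logit model is a flow model with $q_i(w)=w$, $u_i(w)=v_0e_i+w\boldsymbol 1$ and $b=\boldsymbol 1$. Indeed, row $k$ of (2) reads $v_0\theta_k+\sum_i\theta_iw_i=1$, so every exposure equals $1/(v_0+\sum_iw_i)$.

In a Markov chain model, the customer first visits nest $i$ with probability $b_i>0$. On a visit, she buys with probability $q_i(c_i)$, moves to nest $k$ with probability $\psi_{ik}(c_i)$, and otherwise leaves. If $\sum_k\psi_{ik}(c_i)<1$, this is a flow model with $u_i(c_i)=e_i-\sum_k\psi_{ik}(c_i)e_k$. The exposure is the expected number of visits.

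Let $y_i(a)$ represent the long-run exposure per period received by offer $a$. Consider the linear program

$$\begin{aligned}
Z^*=\max_{y\ge0}\quad&\sum_i\sum_{a\in\mathcal A_i}y_i(a)\,q_i(a)\,r(a)\\
\text{s.t.}\quad&\sum_i\sum_{a\in\mathcal A_i}y_i(a)\,u_i(a)=b,\\
&\sum_{a\in\mathcal A_i}y_i(a)\,q_i(a)\,\big[P(x\mid a)-\mathbb 1\{x(a)=x\}\big]=0\qquad\text{for all } i,\ x\in\mathcal X_i .
\end{aligned}\tag{LP}$$

It has $\sum_i|\mathcal A_i|$ variables and $m+\sum_i|\mathcal X_i|$ equations. We refer to the last family as the *balance equations*. The dual minimizes $b\cdot\phi$ over $\phi\in\mathbb R^m$ and functions $h_i$, subject to

$$q_i(a)\,[\,r(a)+\Delta h_i(a)\,]\le\phi\cdot u_i(a)\qquad\text{for all } i,\ a\in\mathcal A_i.\tag{3}$$

**Lemma 2.2 (Every Nest Is Exposed).** *Under a flow model, (LP) is feasible and bounded, and every feasible solution has $y_i\ne0$ for all $i$.*

*Proof.* Let $U(\boldsymbol a)$ be the matrix with columns $u_i(a_i)$. By Cramer's rule, $\theta_k(\boldsymbol a)\det U(\boldsymbol a)$ is the determinant obtained by replacing column $k$ with $b$, so it does not depend on $a_k$. As $\theta_k>0$, changing one offer preserves the sign of $\det U(\boldsymbol a)$. Hence all of these determinants have the same nonzero sign.

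Let $\mu_i$ be any distribution on $\mathcal A_i$, and draw $a_i\sim\mu_i$ independently. Let $\bar U$ have columns $\mathbb E\,u_i(a_i)$. The determinant is multilinear, so $\det\bar U=\mathbb E\det U(\boldsymbol a)\neq0$. For the same reason, the unique solution of $\bar U\bar\theta=b$ is

$$\bar\theta_k=\frac{\mathbb E\,[\theta_k(\boldsymbol a)\det U(\boldsymbol a)]}{\mathbb E\det U(\boldsymbol a)} .$$

Thus $\bar\theta$ is a convex combination of the finitely many positive vectors $\theta(\boldsymbol a)$.

Given a feasible $y$, take $\mu_i$ proportional to $y_i$, or arbitrary if $y_i=0$. The totals $\sum_ay_i(a)$ solve $\bar U\bar\theta=b$, so they are positive and bounded.

To establish feasibility, fix a rule in each nest. Let $\mu_i$ be a stationary distribution of the continuous-time chain that, under this rule, jumps at rate $q_i(a)$ according to $P(\cdot\mid a)$. Viewed as a distribution on offers, $\mu_i$ satisfies the balance equations. Hence $y_i=\bar\theta_i\mu_i$ is feasible. □

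Call an offer *tight* if it satisfies (3) with equality. The next theorem shows that (LP) solves the dynamic program exactly.

**Theorem 2.3 (Exact Decomposition).** *Consider a connected instance under a flow model. There is an optimal dual solution $(\phi,h_1,\ldots,h_m)$ under which every state of every nest has a tight offer. For this solution:*

1. *Inequality (1) holds with $z=Z^*$, and it is an equality if and only if each $a_i$ is tight.*
2. *Every local policy that uses tight offers is optimal and earns $Z^*$ per period. Over any finite horizon, it is within $\sum_i\mathrm{sp}(h_i)$ of the best policy for that horizon.*

*If the offers are listed explicitly and $r,P,q,u,b$ are rational, such a policy can be computed in polynomial time.*

*Proof.* By Lemma 2.2, there are optimal primal and dual solutions $y$ and $(\phi,h_1,\ldots,h_m)$. Fix a nest $i$, and let $C=\{x(a):y_i(a)>0\}$. This set is nonempty by Lemma 2.2. For $x\notin C$, the balance equation reads $\sum_ay_i(a)q_i(a)P(x\mid a)=0$. So every offer in the support of $y_i$ is closed or keeps the state in $C$. Hence $C$ is sustainable, and it can be reached from every state.

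Keep $\phi$ and the values of $h_i$ on $C$ fixed, and minimize $\sum_{x\notin C}h_i(x)$ subject to the constraints (3) of nest $i$. We claim that this linear program is bounded. For each $x\notin C$, choose an open offer $a_x$ with an arc to a state that is closer to $C$. Constraint (3) gives

$$h_i(x)\ge\sum_{x'}P(x'\mid a_x)h_i(x')-B$$

for a constant $B\ge0$ that does not depend on $h_i$. Under these offers, the expected number $t_x$ of sales needed to reach $C$ from $x$ is finite. Iterating the inequality yields $h_i(x)\ge\min_Ch_i-Bt_x$, which proves the claim. Replace $h_i$ with a minimizer, and do so for every nest.

Suppose that a state $x\notin C$ has no tight offer. Lowering $h_i(x)$ slightly preserves the constraints of its own offers. It also preserves all other constraints, because $h_i(x)$ has a nonnegative coefficient on their left sides. This contradicts minimality. Moreover, $\phi$ is unchanged, so the new dual solution is optimal. By complementary slackness, every state in $C$ has a tight offer as well.

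Let $\epsilon_i(a)\ge0$ be the slack in (3). For any $\boldsymbol a$, equation (2) and $Q_i=\theta_iq_i$ give

$$Z^*-\sum_iQ_i(\boldsymbol a)[r(a_i)+\Delta h_i(a_i)]=\sum_i\theta_i(\boldsymbol a)\Big(\phi\cdot u_i(a_i)-q_i(a_i)[r(a_i)+\Delta h_i(a_i)]\Big)=\sum_i\theta_i(\boldsymbol a)\,\epsilon_i(a_i).$$

The exposures are positive, so part 1 follows. Part 2 follows from Lemma 2.1. Finally, the construction solves (LP), its dual, and one further linear program per nest, all of polynomial size. □

The bound in part 2 holds for every horizon. It therefore also holds for an independent random horizon, and in particular under discounting.

**The Role of Connectivity.** Without connectivity, computing the optimal long-run revenue is #P-hard, even under the multinomial logit model with $v_0=1$. Let $d_1,\ldots,d_m$ be positive integers. Nest $i$ has one product with revenue 1. Its first sale either closes it permanently or fixes its weight at $d_i$, each with probability $1/2$. One more nest has an optional product with weight 1 and revenue $r$.

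If $W$ is the total of the surviving weights, the optimal revenue is

$$\mathbb E\max\Big\{\frac{W}{1+W},\ \frac{W+r}{2+W}\Big\}.$$

This function of $r$ is piecewise linear. For each integer $d\ge0$, its slope jumps by $\Pr\{W=d\}/(2+d)$ at $r=d/(1+d)$, and it has no other breakpoints. Three evaluations thus count the subsets of $d_1,\ldots,d_m$ with sum $d$.

## 3. A Greedy Algorithm

We now consider the nested logit model in which all $2^n$ assortments are available in every state. Number the products in each state in descending order of revenue, and let $[1,k]=\{1,\ldots,k\}$. For $\gamma\ge0$, define

$$f_{ix}(\gamma)=\max_{S\ne\varnothing}\Big\{\mathsf{Rev}_{ix}(S)-\frac{\gamma}{w_{ix}(S)}\Big\}.$$

A sale requires $1/w_{ix}(S)$ units of exposure on average. So $f_{ix}(\gamma)$ is the net value of the next sale when the nest pays a rent of $\gamma$ per unit of exposure. The following lemma is a form of the revenue-ordering result in [2]. We include a short proof.

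**Lemma 3.1 (Revenue-Ordered Offers).** *For any real revenues and any $\gamma\ge0$, the maximum in $f_{ix}(\gamma)$ is attained by some $[1,k]$.*

*Proof.* Drop the indices $i$ and $x$. Let $S^*$ attain the maximum $f$, and let $V(S)=\sum_{j\in S}v_j$. A nonempty set $S$ attains the maximum if and only if $\sum_{j\in S}v_j(r_j-f)\ge\gamma V(S)^{1-\tau}$.

Let $\alpha+\beta V$ be the tangent to the concave function $V^{1-\tau}$ at $V(S^*)$, so that $\alpha>0$. Then $\sum_{j\in S^*}v_j(r_j-f-\gamma\beta)=\gamma\alpha\ge0$. The revenue-ordered set $S'=\{j:r_j\ge f+\gamma\beta\}$ is therefore nonempty, and the same sum over $S'$ is at least $\gamma\alpha$. Hence

$$\sum_{j\in S'}v_j(r_j-f)\ge\gamma\,(\alpha+\beta V(S'))\ge\gamma V(S')^{1-\tau}.\qquad\square$$

Assume that the state after a sale has a distribution $P_i(\cdot\mid x)$ that does not depend on the offer. Assume also that $P_i$ is irreducible, with stationary distribution $\pi_i$. For example, the state may list the last few reviews of a brand, with each review drawn independently.

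The function $f_{ix}$ is the upper envelope of $n$ lines, whose slopes $-1/w_{ix}([1,k])$ increase strictly with $k$. Let $k_{ix}(\gamma)$ be the largest maximizing $k$. It is nondecreasing and right-continuous in $\gamma$, and it equals $n$ for large $\gamma$. Let $F_i(\gamma)=\sum_x\pi_i(x)f_{ix}(\gamma)$. We define the *threshold* and the *index* of product $j$ in state $x$ by

$$\gamma_{ix}(j)=\min\{\gamma\ge0:k_{ix}(\gamma)\ge j\}\qquad\text{and}\qquad G_{ix}(j)=F_i\big(\gamma_{ix}(j)\big).$$

The index depends neither on $v_0$ nor on the other nests. With one state per nest, it reduces to the index of the lumped products in [6]. The algorithm has two stages.

**Stage 1 (Lumping):** Let $0=\gamma_i^0<\gamma_i^1<\cdots<\gamma_i^{L_i}$ be the distinct thresholds in nest $i$. *Lump* $\ell$ consists of the pairs $(x,j)$ with threshold $\gamma_i^\ell$, and its index is $G_i^\ell=F_i(\gamma_i^\ell)$. With $S_x=[1,k_{ix}(\gamma_i^\ell)]$, compute

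$$\bar r_i^{\,\ell}=\sum_x\pi_i(x)\,\mathsf{Rev}_{ix}(S_x)\qquad\text{and}\qquad\frac1{\omega_i^\ell}=\sum_x\frac{\pi_i(x)}{w_{ix}(S_x)}.$$

**Stage 2 (Removal):** Begin with all lumps. In each iteration, let $\ell_i$ be the highest-numbered remaining lump of nest $i$, and compute

$$Z=\frac{\sum_i\omega_i^{\ell_i}\,\bar r_i^{\,\ell_i}}{v_0+\sum_i\omega_i^{\ell_i}},$$

where the sums omit the nests with no remaining lump. If the smallest remaining index is less than $Z$, remove a lump with that index and repeat. Otherwise, or if no lump remains, stop. The output policy offers product $j$ in state $x$ if and only if $(x,j)$ belongs to a remaining lump.

**Theorem 3.2 (Index Theorem).** *Consider the nested logit model with all assortments available, and with irreducible transitions that do not depend on the offer. It is optimal to offer product $j$ of nest $i$ in state $x$ if and only if $G_{ix}(j)\ge Z^*$. Given $\pi_1,\ldots,\pi_m$, the greedy algorithm outputs this policy and $Z^*$ in $O(N\log N)$ operations. Here $N=n\sum_i|\mathcal X_i|$, and raising a number to the power $\tau_i$ counts as one operation.*

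*Proof.* The function $F_i$ is continuous and decreases strictly to $-\infty$. Let $g_i(z)=F_i^{-1}(z)$ if $z\le F_i(0)$, and let $g_i(z)=0$ otherwise. The function

$$H(z)=\sum_ig_i(z)-v_0z$$

is continuous and strictly decreasing, and it has a unique root $z^*$. Let $\gamma_i=g_i(z^*)$, so that $F_i(\gamma_i)\le z^*$.

We first show that offering the products with $G_{ix}(j)\ge z^*$ is optimal. The function $x\mapsto F_i(\gamma_i)-f_{ix}(\gamma_i)$ has mean zero under $\pi_i$. As $P_i$ is irreducible, there is a function $h_i$ with

$$\sum_{x'}P_i(x'\mid x)h_i(x')-h_i(x)=F_i(\gamma_i)-f_{ix}(\gamma_i).$$

For a nonempty assortment $S$ in state $x$, write $w=w_{ix}(S)$. Then

$$w\,[\mathsf{Rev}_{ix}(S)+\Delta h_i-z^*]=w\,[\mathsf{Rev}_{ix}(S)-f_{ix}(\gamma_i)]+w\,[F_i(\gamma_i)-z^*]\le\gamma_i.\tag{4}$$

For the empty assortment, the left side is $0\le\gamma_i$. We check that the index policy attains the bound $\gamma_i$.

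*Case 1:* $z^*\le F_i(0)$. Then $F_i(\gamma_i)=z^*$, so $G_{ix}(j)\ge z^*$ if and only if $\gamma_{ix}(j)\le\gamma_i$. The policy offers $[1,k_{ix}(\gamma_i)]$, which attains $f_{ix}(\gamma_i)$. Equality holds in (4).

*Case 2:* $z^*>F_i(0)$. Then every index in the nest is less than $z^*$. The policy offers nothing, and $\gamma_i=0$.

Sum (4) over the nests, use $\sum_i\gamma_i=v_0z^*$, and divide by $v_0+\sum_iw_i$. We obtain (1) with $z=z^*$, with equality under the index policy. By Lemma 2.1, this policy is optimal and $z^*=Z^*$.

We next analyze Stage 2. Set $\gamma_i^{L_i+1}=\infty$ and $G_i^{L_i+1}=-\infty$. Between $\gamma_i^\ell$ and $\gamma_i^{\ell+1}$, we have $F_i(\gamma)=\bar r_i^{\,\ell}-\gamma/\omega_i^\ell$. Hence $g_i(z)=\omega_i^\ell(\bar r_i^{\,\ell}-z)$ for $G_i^{\ell+1}\le z\le G_i^\ell$.

In any iteration, let $G^-$ be the largest removed index and $G^+$ the smallest remaining one, with the values $-\infty$ and $+\infty$ if there is none. The preceding formula gives

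$$H(z)=\Big(v_0+\sum_i\omega_i^{\ell_i}\Big)(Z-z)\qquad\text{for }G^-\le z\le G^+ .$$

If a lump remains, then $G^+<Z$ if and only if $H(G^+)>0$, which is equivalent to $G^+<z^*$. The algorithm thus removes exactly the lumps with index less than $z^*$. At termination, $G^-<z^*\le G^+$, so $Z=z^*$.

It remains to count the operations. After sorting the products in a state, its envelope and thresholds take $O(n)$ operations. We then sort the thresholds of each nest and scan them in increasing order. Each change in some $k_{ix}$ updates $\bar r_i^{\,\ell}$ and $1/\omega_i^\ell$ in $O(1)$ operations, and $G_i^\ell=\bar r_i^{\,\ell}-\gamma_i^\ell/\omega_i^\ell$. Stage 2 sorts at most $N$ indices and spends $O(1)$ operations per removal. The total is $O(N\log N)$. □

**Application to Competing Firms.** Suppose that each nest belongs to a different firm, which observes the entire history and maximizes its own long-run revenue. Strategies that depend only on a firm's own state were introduced in [20] as an approximation for markets with many firms. In our setting, they form an exact equilibrium for any number of firms. We return here to general offers and transitions. The monotone best-response step below follows the static argument in [21].

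**Proposition 3.3 (Equilibrium in Local Strategies).** *Consider the nested logit model with nonnegative revenues, and suppose that the states of each nest communicate. There is a profile of rules such that, from any initial state, no firm can increase its long-run revenue by deviating to any other policy.*

*Proof.* Call a rule *unichain* if it has a single recurrent class, where a state with a closed offer is absorbing. Given any rule and one of its recurrent classes, we can make the rule unichain without changing it on that class. In each outside state, we choose an open offer with an arc toward the class.

For a unichain rule, let $\mu$ be the stationary distribution of the continuous-time chain that jumps at rate $w(a)$. Let $\omega=\sum_a\mu(a)w(a)$ and $\rho=\sum_a\mu(a)w(a)r(a)\ge0$. If every firm is restricted to one unichain rule, the only feasible solution of (LP) is $y_i=\mu_i/(v_0+\sum_k\omega_k)$. By Theorem 2.3, applied with only the revenues of firm $i$, this firm earns $\rho_i/(v_0+\sum_k\omega_k)$ from every initial state.

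Consider the finite game with these payoffs. Let $z_i(\Omega)$ be the best payoff of firm $i$ when the weights $\omega_k$ of its rivals sum to $\Omega$. This payoff is nonincreasing in $\Omega$, and the best responses are the maximizers of $\rho-z_i(\Omega)\,\omega$. So the largest $\omega$ among the best responses is nondecreasing in $\Omega$. Starting from the smallest weights and iterating these responses gives a nondecreasing sequence, which stops at an equilibrium.

Now fix the rivals' equilibrium rules. Firm $i$ faces a connected instance in which the other nests have one offer per state and zero revenue. By Theorem 2.3, some rule is optimal among all of its policies, with the same revenue from every initial state. Making this rule unichain does not change its revenue when the nest starts in the retained class. The optimal revenue is therefore at most $z_i(\Omega)$, which the equilibrium rule attains. □

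## 4. Sensitivity to the Choice Model

We now ask how far the decomposition extends. Say that a choice model *decomposes* if every connected instance built on it has an optimal local policy. Throughout this section, $m\ge2$ and all appearances are open.

**Theorem 4.1 (Characterization).** *A choice model with $Q_i(\boldsymbol c)>0$ for all $i\in\{1,\ldots,m\}$ and all $\boldsymbol c$ decomposes if and only if it is a flow model.*

The proof needs only very small instances, with positive revenues. Fix two nests $i\ne k$ and the appearances of all other nests. When nest $i$ shows $\alpha$ and nest $k$ shows $\beta$, let

$$M(\alpha,\beta)=(M_0,M_1,\ldots,M_m)=\frac{(1,Q_1,\ldots,Q_m)}{Q_i}.$$

Up to and including the next sale of nest $i$, the expected number of customers is $M_0$, and the expected number of sales of nest $l$ is $M_l$.

**Lemma 4.2 (A Four-Point Identity).** *Suppose that the model decomposes. For all $\alpha,\alpha'\in\mathcal C_i$ and $\beta,\beta'\in\mathcal C_k$, there is a number $\kappa>0$ such that*

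$$M_k(\alpha',\beta)=\kappa M_k(\alpha,\beta),\qquad M_k(\alpha',\beta')=\kappa M_k(\alpha,\beta'),$$
$$M(\alpha',\beta')-M(\alpha',\beta)=\kappa\,[\,M(\alpha,\beta')-M(\alpha,\beta)\,].$$

*Proof.* We construct a connected instance. Nest $i$ alternates between two states after each sale. Each state has one offer, with appearance $\alpha$ or $\alpha'$ and revenue $p_i$. Nest $k$ has one state and two offers, with appearances $\beta,\beta'$ and revenues $p,p'$. Every other nest $l$ has one state and one offer, with revenue $p_l$. All revenues are positive.

There are four deterministic stationary policies, two of which are local. For $\eta=(p,p',(p_l)_{l\ne i,k},z)$ and $c\in\{\alpha,\alpha'\}$, define

$$E(c,\beta)=p\,M_k(c,\beta)+\sum_{l\ne i,k}p_l\,M_l(c,\beta)-z\,M_0(c,\beta),$$

where $l$ ranges over nests. Define $E(c,\beta')$ in the same way, with $\beta'$ and $p'$. By the renewal reward theorem, the best long-run revenue among the four policies is the unique $z$ satisfying

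$$2p_i+\max\{E(\alpha,\beta),E(\alpha,\beta')\}+\max\{E(\alpha',\beta),E(\alpha',\beta')\}=0.\tag{5}$$

A policy attains this revenue if and only if it attains both maxima.

Let $D=E(\alpha,\beta')-E(\alpha,\beta)$ and $D'=E(\alpha',\beta')-E(\alpha',\beta)$. These are linear forms in $\eta$, each with a positive coefficient on $p'$. Let $\mathcal O$ be the set of vectors $\eta$ that arise from positive revenues through (5). This set is open, because (5) expresses $p_i$ as a continuous function of $\eta$. A local policy is optimal, so $DD'\ge0$ on $\mathcal O$.

If $p'$ is large and the other revenues are fixed, always offering $\beta$ is not optimal. Then always offering $\beta'$ is optimal, and $D+D'>0$. Likewise, $D+D'<0$ if $p$ is large. As $z$ is continuous in the revenues, $D+D'=0$ at some point of $\mathcal O$. At that point $D=D'=0$.

Thus $DD'\ge0$ near a common zero of the two forms, and by linearity everywhere. Linearly independent forms would take opposite signs somewhere, so $D'=\kappa D$ with $\kappa>0$. Comparing the coefficients of $p$, $p'$, $p_l$ and $z$ gives the stated identities. Coordinate $i$ of the last identity is trivial because $M_i=1$. □

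*Proof of Theorem 4.1.* A flow model decomposes by Theorem 2.3. Conversely, suppose that the model decomposes. Fix a base point $\boldsymbol c^0$ and let $b=(Q_1(\boldsymbol c^0),\ldots,Q_m(\boldsymbol c^0))$. Define

$$u_i(c)=\frac{b-\sum_{l\ne i}Q_l(c,\boldsymbol c^0_{-i})\,e_l}{Q_i(c,\boldsymbol c^0_{-i})},$$

so that $u_i(c_i^0)=e_i$. We claim that

$$\sum_{l=1}^mQ_l(\boldsymbol c)\,u_l(c_l)=b\qquad\text{for all }\boldsymbol c.\tag{6}$$

We use induction on the number of coordinates in which $\boldsymbol c$ differs from $\boldsymbol c^0$. If there is at most one, (6) holds by construction. Otherwise, choose two such coordinates $i$ and $k$. Let $\alpha=c_i^0$, $\alpha'=c_i$, $\beta=c_k^0$ and $\beta'=c_k$, and hold the other appearances at their values in $\boldsymbol c$.

At each of the four resulting points, let $R$ be the vector $\sum_{l=1}^mM_lu_l-M_0b$, which is zero exactly when (6) holds there. The term of nest $i$ cancels in each difference below, because $M_i=1$. Lemma 4.2 therefore gives

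$$R(\alpha',\beta')-R(\alpha',\beta)=\kappa\,[\,R(\alpha,\beta')-R(\alpha,\beta)\,].$$

Three of these vectors vanish by the induction hypothesis. So $R(\alpha',\beta')=0$, which proves (6).

Let $U(\boldsymbol c)$ have columns $u_l(c_l)$. By (6), $Q_k(\boldsymbol c)\det U(\boldsymbol c)$ equals the determinant with column $k$ replaced by $b$, so it does not depend on $c_k$. We have $U(\boldsymbol c^0)=I$ and $Q_k>0$. Changing one coordinate at a time thus shows that $\det U(\boldsymbol c)>0$ everywhere. The model is a flow model with $q_i\equiv1$ and $\theta_i=Q_i$. □

Finally, we specialize to additive random utility models. The appearance of nest $i$ is its mean utility $c_i\in\mathbb R$. The customer selects the largest of $\xi_0,c_1+\xi_1,\ldots,c_m+\xi_m$, where the shocks are integrable and have a joint density. It is standard that $Q_i=\partial_i\Phi$, where $\Phi(\boldsymbol c)$ is the expected maximum. The two-level nested logit model corresponds to independent Gumbel shocks and $c_i=\log(w_i/v_0)$.

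**Theorem 4.3 (Uniqueness of the Logit).** *Suppose that $\Phi$ is three times continuously differentiable, $Q_i>0$, and $\partial_kQ_i<0$ for all nests $k\ne i$. The model decomposes if and only if there are a constant $s>0$ and functions $A_1,\ldots,A_m$, with $\sum_kA_k(c_k)>0$ everywhere, such that*

$$Q_i(\boldsymbol c)=\frac{A_i'(c_i)}{s\sum_{k=1}^mA_k(c_k)}.\tag{7}$$

*If $\xi_0,\ldots,\xi_m$ are also exchangeable, the model decomposes if and only if $Q_i=e^{sc_i}/(1+\sum_ke^{sc_k})$ for some $s>0$.*

*Proof.* A model of the form (7) is a flow model with $q_i=A_i'/s$, $u_i=e_i+(A_i-1/m)\boldsymbol 1$ and $b=\boldsymbol 1$. Indeed, (2) forces all exposures to be equal, and their common value is $1/\sum_kA_k$. So the model decomposes. The logit is the case $A_i=1/m+e^{sc_i}$.

Conversely, suppose that the model decomposes. For $i\ne k$, let

$$s_{ik}=-\frac{\partial_kQ_i}{Q_iQ_k}>0 .$$

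We have $s_{ik}=s_{ki}$ because $Q_i=\partial_i\Phi$. By Lemma 4.2, the vector $[M(\alpha,\beta')-M(\alpha,\beta)]/M_k(\alpha,\beta)$ does not depend on $\alpha$. Dividing by $\beta'-\beta$ and letting $\beta'\to\beta$, we find that $\partial_kM/M_k$ does not depend on $c_i$. Its coordinate $0$ and its coordinate for a nest $l\ne i,k$ are

$$\frac{\partial_kM_0}{M_k}=s_{ik}\qquad\text{and}\qquad\frac{\partial_kM_l}{M_k}=Q_l\,(s_{ik}-s_{kl}).$$

From the first, $s_{ik}$ does not depend on $c_i$, and by symmetry it does not depend on $c_k$. Differentiating the second with respect to $c_i$ gives

$$\partial_is_{kl}=Q_i\,s_{il}\,(s_{kl}-s_{ik}).$$

Exchanging $k$ and $l$ gives $\partial_is_{kl}=Q_i\,s_{ik}\,(s_{kl}-s_{il})$. Subtracting, and using $Q_is_{kl}>0$, we obtain $s_{il}=s_{ik}$.

Hence all of the functions $s_{ik}$ coincide, which is trivially true when $m=2$. Their common value depends on no coordinate, so it is a constant $s$. For $i\ne k$,

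$$\partial_i\partial_ke^{s\Phi}=s\,e^{s\Phi}\,(\partial_kQ_i+sQ_iQ_k)=0 .$$

Therefore $e^{s\Phi}=\sum_kA_k(c_k)$ for some functions $A_k$, and differentiating gives (7).

Now suppose that the shocks are exchangeable. Give the no-purchase option a mean utility $c_0$. The expected maximum $c_0+\Phi(\boldsymbol c-c_0\boldsymbol 1)$ is symmetric in its $m+1$ arguments. So $Q_0>0$, and the identity $\partial_kQ_i=-sQ_iQ_k$ extends to $i=0$. The probabilities sum to one, so $\partial_kQ_k=sQ_k(1-Q_k)$. It follows that $\partial_k\log(Q_i/Q_0)$ equals $s$ if $k=i$ and zero otherwise. By symmetry, $Q_i=Q_0$ at $\boldsymbol c=\boldsymbol 0$. Hence $Q_i/Q_0=e^{sc_i}$, which is the logit formula. □

In particular, probit choice across nests, with independent standard normal shocks, does not decompose. Neither does a three-level nested logit model in which two of the nests share a parent with dissimilarity parameter $\sigma<1$. For two such nests, $s_{ik}=1+(1/\sigma-1)/Q_{\mathrm{parent}}$, where $Q_{\mathrm{parent}}$ is the probability of choosing the parent, and this is not constant. Thus, although the static problem is tractable at every depth [3], the exact decomposition can fail once the states lie below the top level of the tree.
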